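\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\nabla}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\vt}{\vartheta}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title[The speed limit of second order dynamical systems]{The exact speed limit of second order dynamical systems with arbitrary mass and damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a second order dynamical system with variable, possibly unbounded, coefficients can minimize a smooth function, once the effect of time rescaling is removed. For convex and strongly convex functions, the least time needed to guarantee a given accuracy is an explicit elliptic integral. The lower bound holds for all dampings and restart rules, even those chosen with full knowledge of the objective. In particular, the bound $2R^2/t^2$ of Su, Boyd and Cand\`es is optimal, including its constant. We also obtain exact limits for nonconvex quasar-convex functions, and show that for open-loop and state feedback dampings they hold already in dimension three. Finally, we prove that no damping improves the order of the dimension-free \L{}ojasiewicz rates for the function values.
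\end{abstract}

\maketitle

\section{Introduction}

Let $g:\R^n\to\R$ be a possibly nonconvex function with Lipschitz continuous gradient. To the problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x)
\end{equation}
we associate the dynamical system
\begin{equation}\label{DS}\tag{DS}
\lambda(t)\ddot x(t)+\gamma(t)\dot x(t)+\n g(x(t))=0,\qquad t\ge t_0,
\end{equation}
where the mass $\lambda>0$ is of class $C^1$ and $\gamma$ is continuous.

L\'aszl\'o \cite{L} studied the case $\lambda(t)=\lambda_0/t^2$, $\gamma(t)=\gamma_0/t$, in which the damping $\gamma/\lambda$ is unbounded. He obtained rates in terms of the \L{}ojasiewicz exponent and, for strongly convex $g$ with minimizer $x^*$, the superlinear rate $\|x(t)-x^*\|=\cO(e^{-ct^2})$. With other coefficients, Karapetyants and L\'aszl\'o \cite{KL} reached doubly exponential rates. Both papers note a link, through time rescaling, with the heavy ball system of \cite{BBJ}. This leads to the question that we answer here: how much can be gained from the choice of $\lambda$ and $\gamma$, beyond a change of clock?

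The system \eqref{DS} has an \emph{intrinsic time} $\tau(t)=\int_{t_0}^t\lambda(s)^{-1/2}ds$, which is invariant under reparametrizations of $t$. In this variable the mass is $1$ and the damping is $a=(\gamma-\dot\lambda/2)/\sqrt\lambda$. For the system of \cite{L} one finds
$$\tau=\frac{t^2-t_0^2}{2\sqrt{\lambda_0}},\qquad a=\frac{\gamma_0}{\sqrt{\lambda_0}}+\frac{\sqrt{\lambda_0}}{t^2},$$
so the rate above is linear in $\tau$. From now on $t$ denotes the intrinsic time, and we start at rest from the origin:
\begin{equation}\label{IS}\tag{IS}
\ddot x(t)+a(t)\dot x(t)+\n g(x(t))=0,\qquad x(0)=\dot x(0)=0.
\end{equation}

Many dampings have been proposed. Let $R=\|x^*\|$ and $g^*=\min g$. For convex $g$, Su, Boyd and Cand\`es \cite{SBC} proved that $a=3/t$ gives $g(x(t))-g^*\le2R^2/t^2$, and they also considered restarts. For $\mu$-strongly convex $g$, Aujol, Dossal and Rondepierre \cite{ADR} obtained $g(x(t))-g^*=\cO(e^{-\sqrt{2\mu}\,t})$ with a constant damping. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} showed that no constant damping has a better exponent. Closed-loop dampings are studied in \cite{ABC,MCO}. The continuous-time lower bounds of Muehlebach and Jordan \cite{MJ} use a similar normalization of time, but they concern autonomous systems and come from linearization at the minimizer. These results leave open whether an unbounded, oscillating or adaptive damping can do better.

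We solve this optimization problem over all dampings. On the $\mu$-strongly convex functions, $\mu\ge0$, the least time at which one can guarantee
\begin{equation}\label{goal}
g(x(T))-g^*\le A\,(g(0)-g^*)+B\|x^*\|^2
\end{equation}
is exactly
\begin{equation}\label{Tmu}
T_\mu(A,B)=\int_{\sqrt A}^1\frac{2\,dq}{\sqrt{2B+\mu(1-A)-\mu(1-q^2)^2}}.
\end{equation}
For each shorter time, a single function defeats all nonnegative dampings and all restart rules simultaneously. For the nonconvex class of $(\nu,\mu)$-quasar-convex functions, the best guarantees for a point $z$ produced in time $T$ are exactly
\begin{equation}\label{limits}
g(z)-g^*\le\frac{2R^2}{\nu^2T^2}\quad(\mu=0),\qquad
\|z-x^*\|\le\frac{R}{\cosh\kappa T}\quad(\mu>0),
\end{equation}
where $\kappa=\nu\sqrt{\mu/(4-2\nu)}$. If the damping is a function of time, position, velocity and objective value, then \eqref{limits} cannot be improved even in $\R^3$.

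Our contribution lies in the lower bounds. The upper bounds follow from standard energy estimates, and several are known. Besides \cite{SBC}, the case $\nu=1$ of \eqref{limits} corresponds to the continuous model of the method ITEM \cite{TD,KY}, and the case $B=0$ of \eqref{Tmu} to the ITEM-f equation of Kim, Ryu and Das Gupta \cite{KRD}.

In discrete time, exact lower bounds are due to Drori \cite{D17} and to Drori and Taylor \cite{DT}. Weighted criteria for the function values were settled recently by Drori \cite{D26}. Our high-dimensional examples are modeled on the functions of \cite{NY,D17,DT} and on the robust zero-chains of \cite{CDHS}. The discrete bounds do not apply to \eqref{IS}, since a trajectory uses a continuum of gradients. We replace the counting of oracle calls by a mechanical fact: a coordinate at rest needs time $\sqrt{2\delta/c}$ to travel a distance $\delta$ under a force of size at most $c$. The three-dimensional result rests on a different fact, namely that friction does not turn the tangent line of a trajectory. It contrasts with oracle complexity, where cutting plane methods beat the dimension-free bounds in any fixed dimension.

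Section 2 collects the notions and lemmas that we need. Section 3 deals with existence and presents the optimal dampings. The matching lower bounds are proved in Section 4, and in dimension three in Section 5. In Section 6 we derive the optimal convergence rates, treat general \L{}ojasiewicz exponents, and show that an open-loop damping fails to be superlinear on almost every one-dimensional quadratic.

\section{Preliminaries}

Every objective function below has a minimizer and a Lipschitz continuous gradient. No bound is imposed on the Lipschitz constant. For $\mu\ge0$, we write $g\in\F_\mu$ if $g-\frac\mu2\|\cdot\|^2$ is convex.

\begin{definition}[see \cite{HSS}]
Let $\nu\in(0,1]$ and $\mu\ge0$. We write $g\in\Q_{\nu,\mu}$, and call $g$ \emph{$(\nu,\mu)$-quasar-convex} with respect to its minimizer $x^*$, if
\begin{equation}\label{quasar}
\<\n g(x),x-x^*\>\ge\nu\Big(g(x)-g^*+\frac\mu2\|x-x^*\|^2\Big)\quad\text{for all }x.
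\end{equation}
\end{definition}

Clearly $\F_\mu\subseteq\Q_{1,\mu}$. If $\mu>0$, then \eqref{quasar} implies $\|\n g\|^2\ge2\mu\nu^2(g-g^*)$, so $g$ has \L{}ojasiewicz exponent $\frac12$. We use throughout the notation
$$m=\frac{\nu\mu}{2-\nu},\qquad\kappa=\sqrt{\frac{\nu m}2},\qquad f(x)=g(x)-g^*-\frac m2\|x-x^*\|^2.$$
Then \eqref{quasar} is equivalent to
\begin{equation}\label{radial}
\<\n f(x),x-x^*\>\ge\nu f(x).
\end{equation}
In particular $f\ge0$, because $s\mapsto s^{-\nu}f(x^*+sy)$ is nondecreasing and tends to $0$ as $s\downarrow0$. We also put
$$p(t)=\frac{\sinh\kappa t}{\kappa}\quad(p(t)=t\text{ if }\mu=0),\qquad\text{so that}\quad\ddot p=\kappa^2p,\quad\dot p^2-\kappa^2p^2=1.$$

Our lower bounds cover more curves than the solutions of \eqref{IS}. Fix an arbitrary $M\ge0$.

\begin{definition}\label{adm}
An absolutely continuous curve $x$ on $[0,T]$ is an \emph{admissible trajectory} if $x(0)=0$ and, for almost every $t$,
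\begin{equation}\label{kernel}
\dot x(t)=-\int_0^tK(t,s)\n g(x(s))\,ds,
\end{equation}
where $K$ is a measurable real function with $|K(t,s)|\le e^{M(t-s)}$. An \emph{output at time $T$} is any point in the closed linear span of $\{\n g(x(s)):s\le T\}$ for such a trajectory.
\end{definition}

A solution of \eqref{IS} with $a\ge-M$ is admissible, with $K(t,s)=\exp(-\int_s^ta)$. Resetting the velocity to zero at a time between $s$ and $t$ amounts to setting $K(t,s)=0$. The kernel may depend on $g$ in any way. The points $x(t)$, $t\le T$, and their linear combinations are outputs.

For $\eta>0$ and $\ell\in\R^k$ define the smoothed maximum
$$S_\eta(\ell)=\max\Big\{\<\pi,\ell\>+\frac\eta2(1-\|\pi\|^2):\ \pi_i\ge0,\ \sum_i\pi_i=1\Big\}.$$

\begin{lemma}\label{smax}
The function $S_\eta$ is convex. Its gradient is the maximizer $\pi=\pi(\ell)$, which is Lipschitz continuous in $\ell$. Moreover,
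\begin{itemize}
\item[(i)] $\max_i\ell_i\le S_\eta(\ell)\le\max_i\ell_i+\eta/2$;
\item[(ii)] $\pi_j=0$ if $\ell_j\le\ell_i-\eta$ for some $i$;
\item[(iii)] $S_\eta(\ell)\le\<\pi,\ell\>+\eta(1-\pi_j)$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
The function is a maximum of affine functions, and the unique maximizer is the projection of $\ell/\eta$ onto the simplex. This gives the first assertions, and (i) is immediate. If $\pi_j>0$, optimality gives $\ell_j-\eta\pi_j\ge\ell_i-\eta\pi_i$, hence $\ell_j>\ell_i-\eta$. Finally, $1-\|\pi\|^2\le1-\pi_j^2\le2(1-\pi_j)$.
\end{proof}

Let $V_i$ be the span of the first $i$ coordinate vectors of $\R^n$ or of $\ell^2$. The next lemma says that admissible trajectories reach new coordinates at a finite speed.

\begin{lemma}\label{front}
Let $\e>0$, $\delta_i>0$ and $Z_i=\{x\in V_i:|x_i|\le\delta_i\}$. Assume that, for $i=1,\dots,N$,
$$\n g(Z_i)\subseteq V_i\qquad\text{and}\qquad e^{M\e}\e^2\sup_{Z_i}|\partial_ig|<2\delta_i.$$
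Then every output at a time $T\le N\e$ belongs to $V_N$.
\end{lemma}

\begin{proof}
We show by induction that $x(t)\in Z_i$ for $t\le\min(i\e,T)$. Note that $Z_{i-1}\subseteq Z_i$. Let $t'=(i-1)\e<T$. By the induction hypothesis, or trivially if $i=1$, the coordinates of index at least $i$ vanish for $x(t')$ and for $\n g(x(s))$, $s<t'$.

Let $[t',t'']$ be the largest interval with $t''\le\min(i\e,T)$ on which $|x_i|\le\delta_i$. Let $\xi$ be the component of $x$ orthogonal to $V_i$. On this interval $x-\xi\in Z_i$, so the component of $\n g(x)$ orthogonal to $V_i$ has norm at most $L\|\xi\|$, where $L$ is the Lipschitz constant of $\n g$. By \eqref{kernel},
$$\|\xi(t)\|\le\e e^{M\e}L\int_{t'}^t\|\xi(s)\|ds,$$
and Gronwall's lemma gives $\xi=0$. Thus $x\in Z_i$ on $[t',t'']$. Using \eqref{kernel} again,
$$|x_i(t'')|\le\tfrac12e^{M\e}\e^2\sup_{Z_i}|\partial_ig|<\delta_i.$$
Therefore $t''=\min(i\e,T)$, which completes the induction. All gradients along the trajectory thus lie in $\n g(Z_N)\subseteq V_N$.
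\end{proof}

\section{Existence and the optimal dampings}

\begin{definition}\label{law}
A \emph{damping law} on $[0,T]$ is an expression
$$a=a_0(t)+a_1(t,x,\dot x,g(x)).$$
Here $a_0\ge0$ is continuous on $(0,T]$. The function $a_1$ is continuous and bounded from below on $[0,T]\times\R^n\times\R^n\times\R$, and locally Lipschitz in its last three arguments, uniformly in $t$.
\end{definition}

For every damping law, \eqref{IS} has a unique solution in $C^1([0,T])\cap C^2((0,T])$. Indeed, \eqref{IS} is equivalent to
$$\dot x(t)=-\int_0^te^{-\int_s^ta_0}\big(\n g(x(s))+a_1\dot x(s)\big)ds,\qquad x(0)=0,$$
which is locally uniquely solvable by Picard iteration. The energy $g(x)-g^*+\frac12\|\dot x\|^2$ has derivative $-a\|\dot x\|^2$. It therefore grows at most exponentially, and the solution extends to $[0,T]$.

Let $\mu\ge0$, $A\in[0,1)$ and $B\ge0$ satisfy $B+\mu A>0$, and put $E=2B+\mu(1-A)$. The radicand in \eqref{Tmu} is at least $2B+\mu A(1-A)>0$, so $T_\mu(A,B)$ is finite and continuous in $(A,B)$. It is the time at which the increasing solution of
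\begin{equation}\label{q}
4\dot q^2=E-\mu(1-q^2)^2,\qquad q(0)=\sqrt A,
\end{equation}
reaches $1$. Differentiating \eqref{q} gives the Duffing equation
\begin{equation}\label{duffing}
2\ddot q=\mu q(1-q^2).
\end{equation}

\begin{theorem}\label{up1}
Let $g\in\Q_{1,\mu}$. The solution of \eqref{IS} with $a=3\dot q/q$ satisfies \eqref{goal} at $T=T_\mu(A,B)$.
\end{theorem}

\begin{proof}
Put $y=x-x^*$ and $w=2\dot qy+q\dot x$. By \eqref{IS} and \eqref{duffing}, we have $\dot w=\mu q(1-q^2)y-q\n g(x)$. Consequently the function
$$\mathcal E=q^2(g(x)-g^*)+\frac12\|w\|^2-\frac\mu2q^2(1-q^2)\|y\|^2$$
satisfies
$$\dot{\mathcal E}=2q\dot q\Big(g(x)-g^*+\frac\mu2\|y\|^2-\<\n g(x),y\>\Big)\le0.$$
Since $4\dot q(0)^2=2B+\mu A(1-A)$, the value $\mathcal E(0)$ is the right-hand side of \eqref{goal}. Since $q(T)=1$, we have $\mathcal E(T)\ge g(x(T))-g^*$.
\end{proof}

\begin{theorem}\label{up2}
Let $g\in\Q_{\nu,\mu}$ and let $x$ solve \eqref{IS} with $a=(1+2/\nu)\dot p/p$. Put $z=x+\frac{\nu p}{2\dot p}\dot x$. Then, for all $t\ge0$,
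\begin{equation}\label{lyap}
\frac{\nu^2}2p(t)^2f(x(t))+\dot p(t)^2\|z(t)-x^*\|^2\le\|x^*\|^2.
\end{equation}
If $\mu>0$, then also $\|x(t)-x^*\|\le\dfrac{2\|x^*\|}{(2-\nu)\sinh\kappa t}$ for $t>0$.
\end{theorem}

\begin{proof}
Put $y=x-x^*$ and $w=\dot p\,(z-x^*)=\dot py+\frac\nu2p\dot x$. Then
$$\dot w=\kappa^2py-\frac\nu2p\n g(x)=-\frac\nu2p\n f(x).$$
Hence the left-hand side of \eqref{lyap} has derivative $\nu p\dot p\,(\nu f(x)-\<\n f(x),y\>)\le0$, which proves \eqref{lyap}. For the last claim, integrate $\frac d{dt}(p^{2/\nu}y)=\frac2\nu p^{2/\nu-1}w$, using $\|w\|\le\|x^*\|$ and $p(s)\le p(t)e^{-\kappa(t-s)}$ for $s\le t$.
\end{proof}

\section{The speed limit}

We now show that neither theorem of Section 3 can be improved. In the proofs, the $\cO$-terms refer to $N\to+\infty$ and are uniform in the indices.

\begin{theorem}\label{low1}
Let $\mu\ge0$, $A\in[0,1)$, $B\ge0$, $B+\mu A>0$ and $0<T<T_\mu(A,B)$. There exist $n$ and a function $g\in\F_\mu$ on $\R^n$, with a minimizer $x^*$, such that every output $z$ at time $T$ satisfies
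$$g(z)-g^*>A\,(g(0)-g^*)+B\|x^*\|^2.$$
\end{theorem}

\begin{proof}
Increase $A$ and $B$ slightly, so that both are positive and still $T<\Theta:=T_\mu(A,B)$. For the new values we construct functions $g=g_N$ such that, as $N\to+\infty$,
\begin{equation}\label{aim}
\begin{gathered}
\|x^*\|\to R>0,\qquad g(0)-g^*\to\Delta\ge0,\\
\inf_zg(z)-g^*\ge A\Delta+BR^2+o(1),
\end{gathered}
\end{equation}
where $z$ ranges over all outputs at time $T$. For large $N$ this gives the strict inequality with the original values.

\emph{Step 1: the function.} With $q$ from \eqref{q}, define on $[0,\Theta]$ the smooth functions
$$\s=\frac2q,\qquad d=\frac1{\dot q},\qquad b=(1-q^2)d,\qquad h(t)=\frac12\int_t^\Theta\s^2.$$
By \eqref{q} and \eqref{duffing},
\begin{equation}\label{ids}
\frac d{dt}(\s d)=-\frac{\s^2}2-\mu bd,\qquad
\frac d{dt}(q^2\s d)=\Big(B-\frac{\mu A}2+\frac\mu2q^4\Big)d^2.
\end{equation}
Put $G=\s(\Theta)d(\Theta)$ and $R^2=\int_0^\Theta d^2$. The first identity shows that $h(t)-\s(t)d(t)-\mu\int_0^tbd$ is a constant $\Lambda$. Evaluating at the endpoints,
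\begin{equation}\label{Lam}
\Lambda=h(0)-\s(0)d(0)=-G-\mu\int_0^\Theta bd.
\end{equation}
Let $\e=\Theta/N$, $t_i=i\e$, $\eta=\e^2$, and for $i=1,\dots,N$ set
$$c_i=\frac{\s(t_i)}{\sqrt\e},\qquad b_i=b(t_i)\sqrt\e,\qquad d_i=d(t_i)\sqrt\e.$$
On $\R^N$ define
\begin{align*}
\ell_i(x)&=h(t_i)-c_ix_i-\mu\sum_{j<i}b_jx_j\quad(i\le N),\\
\ell_{N+1}(x)&=-G-\mu\sum_{j\le N}b_jx_j,\\
g(x)&=\frac\mu2\|x\|^2+S_\eta\big(\ell_1(x),\dots,\ell_{N+1}(x)\big).
\end{align*}
The function $g-\frac\mu2\|\cdot\|^2$ is convex, $\n g$ is Lipschitz, and $g(0)\to h(0)$. At the point $\bd=(d_1,\dots,d_N)$, comparison of sums with integrals gives
\begin{equation}\label{tight}
\|\bd\|^2=R^2+\cO(\e),\qquad\ell_i(\bd)=\Lambda+\cO(\e)\quad(i\le N+1).
\end{equation}

\emph{Step 2: the outputs.} Fix $\rho\in(T^2/\Theta^2,1)$ and let $\delta_i=\rho c_i\e^2/2$. If $i<N$, $x\in Z_i$ and $k>i$, then for large $N$
\begin{align*}
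\ell_i(x)-\ell_k(x)&\ge h(t_i)-h(t_{i+1})-(c_i+\mu b_i)\delta_i\\
&=\frac{1-\rho}2\s(t_i)^2\e+\cO(\e^2)\ge\eta.
\end{align*}
By Lemma \ref{smax}(ii), $\pi_k=0$ for $k>i$. Hence $\n g(x)\in V_i$ and $|\partial_ig(x)|\le c_i+\mu\delta_i$.

Take $\e'=T/(N-1)$. Since $(\e'/\e)^2\to T^2/\Theta^2<\rho$, Lemma \ref{front} applies for large $N$, with $N-1$ steps of length $\e'$. Every output $z$ therefore lies in $V_{N-1}$, and
\begin{equation}\label{val}
g(z)\ge\frac\mu2\|z\|^2+\ell_N(z)\ge-\frac\mu2\sum_{j<N}b_j^2=-\frac\mu2\int_0^\Theta b^2+\cO(\e).
\end{equation}

\emph{Step 3: the minimizer.} We claim that $g$ has a minimizer with
\begin{equation}\label{mini}
\|x^*-\bd\|\to0,\qquad g^*\to\frac\mu2R^2+\Lambda.
\end{equation}
If $\mu=0$, then $g\ge\ell_{N+1}\equiv\Lambda$. At $x^*=(1+\sqrt\e)\bd$ we have, for $i\le N$ and large $N$,
$$\ell_i(x^*)=\Lambda-\sqrt\e\,\s(t_i)d(t_i)+\cO(\e)\le\Lambda-\eta.$$
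Thus $g(x^*)=\Lambda$, and \eqref{mini} holds.

If $\mu>0$, consider
$$\Pi=\frac1E\Big(\mu(1-q^2)+2B\frac{\dot q}{\dot q(0)}\Big).$$
Then $\Pi>0$ and $\Pi(0)=1$. Equations \eqref{q} and \eqref{duffing} give $\ddot q\,\Pi-\dot q\,\dot\Pi=\mu q/2$, that is,
\begin{equation}\label{Pi}
\s\dot\Pi-\mu b\Pi=-\mu d.
\end{equation}
Since $0\le b<d$, we have $\dot\Pi<0$ wherever $\Pi\le1$, so $\Pi$ is decreasing. Therefore
$$\bar\ell=\sum_{i\le N}\big(\Pi(t_{i-1})-\Pi(t_i)\big)\ell_i+\Pi(\Theta)\ell_{N+1}$$
is a convex combination of the $\ell_i$. By \eqref{Pi},
$$\partial_j\bar\ell=\big(\Pi(t_j)-\Pi(t_{j-1})\big)c_j-\mu b_j\Pi(t_j)=-\mu d_j+\cO(\e^{3/2}),$$
so $\|\n\bar\ell+\mu\bd\|=\cO(\e)$. Together with \eqref{tight}, this yields a constant $C$ such that
$$g(x)\ge\frac\mu2\|x\|^2+\bar\ell(x)\ge\frac\mu2R^2+\Lambda+\frac\mu2\|x-\bd\|^2-C\e(1+\|x-\bd\|).$$
As $g(\bd)=\frac\mu2R^2+\Lambda+\cO(\e)$, the claim \eqref{mini} follows.

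\emph{Step 4: the balance.} By \eqref{Lam} and \eqref{mini}, we have $g(0)-g^*\to\Delta:=\s(0)d(0)-\frac\mu2R^2$. By \eqref{Lam}, \eqref{val} and \eqref{mini},
$$\inf_zg(z)-g^*\ge G-\frac\mu2\int_0^\Theta(d-b)^2+o(1)=G-\frac\mu2\int_0^\Theta q^4d^2+o(1).$$
Integrating the second identity in \eqref{ids} gives
$$G-\frac\mu2\int_0^\Theta q^4d^2=A\s(0)d(0)+\Big(B-\frac{\mu A}2\Big)R^2=A\Delta+BR^2.$$
This proves \eqref{aim}.
\end{proof}

We turn to the nonconvex classes. We will show that every pair of errors strictly permitted by \eqref{lyap} can be forced. So let $T,R,\hat h,\hat r>0$ satisfy
\begin{equation}\label{room}
\frac{\nu^2}2p(T)^2\hat h+\dot p(T)^2\hat r^2<R^2.
\end{equation}

\begin{lemma}\label{profile}
Under \eqref{room}, there exist $\Theta>T$ and smooth positive functions $h,D$ on $[0,\Theta]$, with negative derivatives, such that
\begin{equation}\label{hD}
2\dot h\dot D=(\nu h+mD)^2,\qquad D(0)<R^2,\quad h(\Theta)=\hat h,\quad D(\Theta)=\hat r^2.
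\end{equation}
\end{lemma}

\begin{proof}
Choose $T'>T$ with $C:=\frac{\nu^2}2p(T')^2\hat h+\dot p(T')^2\hat r^2<R^2$. On $(0,T']$ put
$$h=\frac2{\nu^2}\Big(\beta\frac{\dot p}p-\kappa^2C\Big),\qquad D=C-\beta\frac p{\dot p}.$$
Since $C>\hat r^2$, we can choose $\beta>0$ with $D(T')=\hat r^2$. One has $\frac{\nu^2}2p^2h+\dot p^2D=C$, hence $h(T')=\hat h$. Moreover,
$$\dot h=-\frac{2\beta}{\nu^2p^2},\qquad\dot D=-\frac\beta{\dot p^2},\qquad\nu h+mD=\frac{2\beta}{\nu p\dot p}.$$
Take $\Theta\in(T,T')$, restrict to $[T'-\Theta,T']$ and shift the time.
\end{proof}

\begin{theorem}\label{low2}
Assume \eqref{room}. There exist $n$ and $g\in\Q_{\nu,\mu}$ on $\R^n$, with $\|x^*\|\le R$, such that every output $z$ at time $T$ satisfies
$$f(z)\ge\hat h\qquad\text{and}\qquad\|z-x^*\|\ge\hat r.$$
If $\nu=1$, one can take $g\in\F_\mu$.
\end{theorem}

\begin{proof}
Take $\Theta,h,D$ from Lemma \ref{profile} and fix $\rho<1$ with $\rho^3>T^2/\Theta^2$. Let $\e=\Theta/N$, $t_i=i\e$, $\eta=\e^2$, $h_i=h(t_i)$ and $D_i=D(t_i)$. For $i=1,\dots,N$ put
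$$d_i=\sqrt{D_{i-1}-D_i},\qquad c_i=\frac1\rho\sqrt{\frac{2|\dot h(t_i)|}\e},\qquad\delta_i=\frac{\rho^3c_i\e^2}2.$$
Let $d_{N+1}=\hat r$ and $\bd=(d_1,\dots,d_{N+1})$. Then $\sum_{j>i}d_j^2=D_i$ and $\|\bd\|<R$. By \eqref{hD},
$$c_id_i=\rho^{-1}(\nu h_i+mD_i)+\cO(\e),\qquad c_i\delta_i=\rho|\dot h(t_i)|\e.$$
For large $N$ we therefore have $3\delta_i<d_i$ and
\begin{align}
c_id_i&\ge\nu h_i+mD_i+2c_i\delta_i+\eta&&(i\le N),\label{m1}\\
h_i-c_i\delta_i&\ge h_{i+1}+\eta&&(i<N).\label{m2}
\end{align}

\emph{Step 1: the function.} On $\R^{N+1}$ define $\ell_{N+1}=0$ and
$$\ell_i(x)=\psi_i(x_i)+m\sum_{j>i}d_j\chi(x_j)\qquad(i\le N),$$
$$f=S_\eta(\ell_1,\dots,\ell_{N+1}),\qquad g=f+\frac m2\|\cdot-\bd\|^2.$$
If $\nu=1$, take $\psi_i(s)=h_i-c_is$ and $\chi(s)=s$. If $\nu<1$, take smooth functions with the following properties.
\begin{itemize}
\item The function $\psi_i$ is nonincreasing, equals $h_i-c_is$ for $s\le\delta_i$ and is constant for $s\ge3\delta_i$. Further, $\psi_i'\le-c_i$ on $[\delta_i,2\delta_i]$ and $\psi_i(2\delta_i)\le-mD_i-\eta$.
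\item The function $\chi$ is convex, equals $s$ for $s\ge0$ and is constant near $-\infty$. Further, $m(\sum_jd_j)\inf\chi\ge-\eta$.
\end{itemize}
In both cases $\n g$ is Lipschitz, $f\ge0$, and $\ell_i(\bd)=\psi_i(d_i)+mD_i\le-\eta$ for $i\le N$. For $\nu=1$ the last inequality follows from \eqref{m1}. Hence $f(\bd)=0$, so $x^*=\bd$ is a minimizer and $g^*=0$. If $\nu=1$, then $f$ is convex and $g\in\F_\mu$.

\emph{Step 2: quasar-convexity for $\nu<1$.} We claim that, for $i\le N$,
\begin{equation}\label{piece}
\<\n\ell_i(x),x-\bd\>\ge\nu(\ell_i(x)+\eta)\qquad\text{whenever }\ell_i(x)\ge-\eta.
\end{equation}
Let $Y=m\sum_{j>i}d_j\chi(x_j)$, so that $Y\ge-\eta$. By the convexity of $\chi$, the left-hand side is at least
$$\psi_i'(x_i)(x_i-d_i)+Y-mD_i.$$
If $x_i\ge2\delta_i$, the first term is nonnegative and $-mD_i\ge\psi_i(x_i)+\eta$. The sum is then at least $\ell_i(x)+\eta\ge0$, which gives \eqref{piece}.

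If $x_i<2\delta_i$, the first term is at least $c_i(d_i-x_i)$, and $\psi_i(x_i)\le h_i-c_ix_i$. The difference of the two sides of \eqref{piece} is then at least
$$c_id_i-\nu h_i-mD_i-(1-\nu)c_ix_i+(1-\nu)Y-\nu\eta,$$
which is nonnegative by \eqref{m1}. This proves \eqref{piece}.

Since $\ell_{N+1}=0$, Lemma \ref{smax}(ii) shows that $\pi_i>0$ implies $\ell_i>-\eta$. By \eqref{piece} and Lemma \ref{smax}(iii) with $j=N+1$,
$$\<\n f(x),x-\bd\>\ge\nu\sum_{i\le N}\pi_i(\ell_i(x)+\eta)\ge\nu f(x).$$
This is \eqref{radial}.

\emph{Step 3: the outputs.} Let $i<N$ and $x\in Z_i$. Then $\ell_i(x)\ge h_i-c_i\delta_i$, while $\ell_k(x)\le h_{i+1}$ for $k>i$. By \eqref{m2}, we get $\sum_{k\le i}\pi_k=1$. Consequently
$$\partial_jg(x)=md_j\chi'(0)-md_j=0\qquad(j>i),$$
$$|\partial_ig(x)|\le c_i+2md_i+m\delta_i=c_i(1+\cO(\e)).$$
Since $\rho^3>T^2/\Theta^2$, Lemma \ref{front} applies for large $N$, with $N-1$ steps of length $T/(N-1)$. Every output $z$ lies in $V_{N-1}$. Hence $f(z)\ge\ell_N(z)=\hat h$ and $\|z-\bd\|\ge d_{N+1}=\hat r$.
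\end{proof}

\section{The speed limit in dimension three}

The dimension in Section 4 grows as the bounds are approached. We now show that for a given damping law three dimensions suffice. The trajectory will move on a cone, and the objective function will be built along it.

Fix a smooth injective unit speed curve $\Gamma:\R\to\mathbb S^2$ that follows the equator for $|\vt|\le1$. For instance, let its two ends spiral towards two parallels. Put $\bn=\Gamma\times\Gamma'$. Then $\Gamma''=-\Gamma+k\bn$, where $k$ is smooth and vanishes on $[-1,1]$.

\begin{lemma}\label{ext}
Let $r_0,\vt_1>0$. Let $\Phi:[0,\vt_1]\to(0,+\infty)$ have a Lipschitz derivative, and let $\Psi:[0,\vt_1]\to\R$ be Lipschitz. There exists $f:\R^3\to[0,+\infty)$ with Lipschitz gradient such that $f(0)=0$, $\<\n f(y),y\>\ge\nu f(y)$ for all $y$, and
$$f(r\Gamma)=r^\nu\Phi,\qquad\n f(r\Gamma)=r^{\nu-1}(\nu\Phi\,\Gamma+\Phi'\,\Gamma'+\Psi\,\bn)$$
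for all $r\ge r_0$ and $\vt\in[0,\vt_1]$.
\end{lemma}

\begin{proof}
Extend $\Phi$ and $\Psi$ to $\R$ with the same regularity. The compact arc $\Gamma([0,\vt_1])$ is embedded, so $(\vt,s)\mapsto\cos s\,\Gamma(\vt)+\sin s\,\bn(\vt)$ defines coordinates near it. In these coordinates put
$$\phi=\Phi(\vt)+\int_\vt^{\vt+s}\Psi.$$
This function is of class $C^{1,1}$. On the arc it has value $\Phi>0$ and gradient $\Phi'\Gamma'+\Psi\bn$. Joining it to the constant $1$ by a cutoff, we get a positive $C^{1,1}$ function $\phi$ on $\mathbb S^2$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[r_0/2,+\infty)$. Then $f(y)=\zeta(\|y\|)\|y\|^\nu\phi(y/\|y\|)$ has all the required properties.
\end{proof}

\begin{theorem}\label{three}
Assume \eqref{room} and fix a damping law on $[0,T]$ in dimension three. There exists $g\in\Q_{\nu,\mu}$ on $\R^3$, with $g^*=0$ and $\|x^*\|=R$, such that the solution of \eqref{IS} satisfies
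$$f(x(T))\ge\hat h\qquad\text{and}\qquad\|x(T)+s\dot x(T)-x^*\|\ge\hat r\quad\text{for all }s\in\R.$$
\end{theorem}

\begin{proof}
Take $\Theta,h,D$ from Lemma \ref{profile} and put $x^*=-R\Gamma(0)$. We regard $f$ and $g$ as functions of $y=x-x^*$. We look for $g=f+\frac m2\|y\|^2$, with $f$ as in Lemma \ref{ext}, and for a trajectory $y=r\Gamma(\vt)$. With
$$u=\dot r,\qquad w=r\dot\vt,$$
we have $\dot y=u\Gamma+w\Gamma'$. The components of \eqref{IS} along $\Gamma$ and $\Gamma'$ are
\begin{equation}\label{polar}
\begin{aligned}
\dot u&=\frac{w^2}r-au-mr-\nu r^{\nu-1}\Phi(\vt),\\
\dot w&=-\frac{uw}r-aw-r^{\nu-1}\Phi'(\vt),
\end{aligned}
\end{equation}
and the component along $\bn$ is
\begin{equation}\label{normal}
\Psi(\vt)=-k(\vt)\,w^2r^{-\nu}.
\end{equation}
Put $W=u^2+w^2$. When $W>0$, the squared distance from $x^*$ to the tangent line of the trajectory is $P=r^2w^2/W$.

\emph{Step 1: the start.} Near $\vt=0$ let $\Phi(\vt)=R^{-\nu}h(0)(1-\beta\vt)$ and $\Psi=0$, with $\beta>0$. Solve \eqref{IS} for a short time in the equatorial plane, with the potential $\frac m2r^2+r^\nu\Phi(\vt)$. The kernel in \eqref{kernel} is positive. Hence $\dot y(t)\ne0$ for small $t>0$, and as $t\downarrow0$ its direction tends to that of
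$$-\n g(y(0))=-\Big(mR+\frac{\nu h(0)}R\Big)\Gamma(0)+\frac{\beta h(0)}R\Gamma'(0).$$
Thus $P(0+)$ exists, and it tends to $R^2$ as $\beta\to+\infty$. Fix $\beta$ with $P(0+)>D(0)$. At $y(0)$ we have $\<\n f,\n g\>=\|\n f\|^2+m\nu f>0$. Therefore, for all sufficiently small $t_1>0$,
$$w>0,\qquad0<\vt<1,\qquad\frac d{dt}f(y)<0,\qquad P>D(0)\qquad\text{on }(0,t_1].$$

\emph{Step 2: the values along the rest of the trajectory.} Let $\omega$ be a smooth function with values in $[0,1]$, equal to $0$ at $t_1$ and to $1$ on $[t_1+\delta,T]$. On $[t_1,T]$ define $h_1$ and $D_1$ by
\begin{align*}
\dot h_1&=(1-\omega)\frac d{dt}f(y)\Big|_{t=t_1}+\omega\dot h,& h_1(t_1)&=f(y(t_1)),\\
\dot D_1&=\frac{(\nu h_1+mD_1)^2}{2\dot h_1},& D_1(t_1)&=D(0).
\end{align*}
For fixed $t_1$, the function $-\dot h_1$ lies between two positive constants independent of $\delta$. Let first $\delta\to0$ and then $t_1\to0$. By \eqref{hD} and continuous dependence, $D_1$ exists up to time $T$ and $(h_1(T),D_1(T))\to(h(T),D(T))$. Since $T<\Theta$, we can fix $t_1$ and $\delta$ so that
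$$h_1>\hat h\quad\text{and}\quad D_1>\hat r^2\qquad\text{on }[t_1,T].$$

\emph{Step 3: the trajectory.} For $t\ge t_1$, continue $(r,\vt,u,w)$ by $\dot r=u$, $\dot\vt=w/r$ and
\begin{equation}\label{forced}
\begin{aligned}
\dot u&=\frac{w^2}r-au-mr-\frac{\nu h_1}r,\\
\dot w&=-\frac{uw}r-aw-\frac1w\Big(\dot h_1-\frac{\nu h_1u}r\Big).
\end{aligned}
\end{equation}
Here the damping law is evaluated at the position $x^*+r\Gamma$, the velocity $u\Gamma+w\Gamma'$ and the value $h_1+\frac m2r^2$. This is an ordinary differential equation on $\{r>0,\ w>0\}$. We show that its maximal solution reaches $T$.

From \eqref{forced},
\begin{equation}\label{W}
\dot W=-2aW-2mru-2\dot h_1.
\end{equation}
Thus $W+mr^2+2h_1$ has derivative $-2aW$. Since $a$ is bounded from below, $W$ is bounded, and then so are $r$ and $a$. As $-\dot h_1$ has a positive minimum, \eqref{W} gives $\dot W>0$ whenever $W$ is small. So $W$ is also bounded away from zero.

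Next, \eqref{forced} gives
$$\frac d{dt}(r^2w^2)=-2ar^2w^2-2r^2\dot h_1+2\nu h_1ru.$$
Combining this with \eqref{W}, we see that the damping cancels from $\dot P$. With $s=ru/W$, and using $r^2-P=s^2W$ and $\dot h_1<0$, we obtain
\begin{equation}\label{key}
\dot P=2s(\nu h_1+mP)-2s^2\dot h_1\ge\frac{(\nu h_1+mP)^2}{2\dot h_1}.
\end{equation}
Since $P(t_1)>D_1(t_1)$, the comparison principle yields $P\ge D_1>\hat r^2$. Hence $r\ge\hat r$, and $w^2=PW/r^2$ is bounded away from zero. The solution therefore exists on $[t_1,T]$.

\emph{Step 4: the function.} On $[t_1,T]$ the functions $r$ and $\vt$ are of class $C^2$, and $\dot\vt>0$. For $\vt\in[\vt(t_1),\vt(T)]$ we may thus define $\Psi$ by \eqref{normal} and $\Phi$ by
$$\Phi(\vt(t))=h_1(t)\,r(t)^{-\nu}.$$
Differentiation gives $r^{\nu-1}\Phi'=(\dot h_1-\nu h_1u/r)/w$, so \eqref{forced} coincides with \eqref{polar}.

The functions $h_1$ and $f(y)$ agree to first order at $t_1$. Hence $\Phi$ joins the function of Step 1 to form a positive $C^{1,1}$ function on $[0,\vt(T)]$. The function $\Psi$ is Lipschitz, as it is of class $C^1$ on $[\vt(t_1),\vt(T)]$ and vanishes for $\vt\le1$.

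Lemma \ref{ext} with $r_0=\min r$ now provides $g\in\Q_{\nu,\mu}$. Our curve satisfies \eqref{polar} and \eqref{normal} on $(0,T]$, so by uniqueness it is the solution of \eqref{IS}. Finally, $f(y(T))=h_1(T)>\hat h$ and $P(T)>\hat r^2$.
\end{proof}

\section{Convergence rates}

We first collect the exact rates.

\begin{corollary}\label{rates}
Let $T,R>0$.
\begin{itemize}
\item[(a)] On each of the classes $\F_\mu$ and $\Q_{1,\mu}$, the least time in which admissible trajectories guarantee \eqref{goal} in all dimensions is $T_\mu(A,B)$.
\item[(b)] On $\{g\in\Q_{\nu,0}:\|x^*\|\le R\}$, the best dimension-free bound on $g(z)-g^*$ for an output at time $T$ is $2R^2/(\nu T)^2$.
\item[(c)] For $\mu>0$, on $\{g\in\Q_{\nu,\mu}:\|x^*\|\le R\}$, the best dimension-free bound on $\|z-x^*\|$ for an output at time $T$ is $R/\cosh\kappa T$.
\item[(d)] For $\nu=1$, statements (b) and (c) also hold with $\F_\mu$ in place of $\Q_{1,\mu}$.
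\item[(e)] In every fixed dimension $n\ge3$, the bounds (b) and (c) are the best possible on $\Q_{\nu,\mu}$ among damping laws. Here $z=x(T)$ in (b), and $z$ is any point of $x(T)+\R\dot x(T)$ in (c).
\end{itemize}
\end{corollary}

\begin{proof}
Statement (a) combines Theorems \ref{up1} and \ref{low1}. The other upper bounds follow from \eqref{lyap} and $f\ge0$. For the lower bounds apply Theorem \ref{low2} or Theorem \ref{three}, letting $\hat r\to0$ in (b) and $\hat h\to0$ in (c). If $n>3$, take $f$ independent of the additional coordinates.
\end{proof}

For example, (a) gives $T_0(0,B)=\sqrt{2/B}$, which is the bound of \cite{SBC}. For $\mu>0$ it gives
$$T_\mu(0,B)=\frac1{\sqrt{2\mu}}\Big(\log\frac\mu B+\cO(1)\Big)\qquad\text{as }B\to0.$$
By (d), for the mass $\lambda_0/t^2$ of \cite{L} and any continuous $\gamma$, an estimate $\|x(t)-x^*\|\le CRe^{-ct^2}$ in the original time can hold uniformly on $\F_\mu$ only if $c\le\sqrt{\mu/(8\lambda_0)}$.

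We now consider a general \L{}ojasiewicz exponent $\theta\in(\frac12,1)$. Suppose that $g^*=0$ and that $g^\theta\le C\|\n g\|$ on the initial sublevel set. It is classical (compare \cite{BBJ}) that the damping $a\equiv1$ gives
$$g(x(t))=\cO\big(t^{-\frac1{2\theta-1}}\big).$$
Indeed, for small $\e>0$, the function $\mathcal E=g+\frac12\|\dot x\|^2+\e\<\n g,\dot x\>$ is comparable to $g+\|\dot x\|^2$ and satisfies $\dot{\mathcal E}\le-c\,\mathcal E^{2\theta}$. The argument is valid in any Hilbert space.

No damping improves this order. The example below adapts the chains of \cite{CDHS}. For $\theta=\frac12$, a discrete lower bound of this kind is proved in \cite{YFL}.

\begin{theorem}\label{loj}
Let $\theta\in(\frac12,1)$. There exists $g:\ell^2\to\R$ with Lipschitz gradient and $g^*=0$, such that $g^\theta\le C\|\n g\|$ on each sublevel set, with $C$ depending on the level, and every admissible trajectory satisfies
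$$g(x(t))\ge c\,(1+t)^{-\frac1{2\theta-1}}\qquad\text{for all }t\ge0.$$
The constant $c>0$ depends only on $\theta$ and $M$.
\end{theorem}

\begin{proof}
Let $w_i=i^{-\theta/(2\theta-1)}$ and $F_k=\sum_{i\ge k}w_i^2$. Then $F_k$ is comparable to $k^{-1/(2\theta-1)}=w_k^{1/\theta}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,+\infty)$. Let $\varphi(s)=\int_{-\infty}^s(1-|r|)_+dr$. With $s_0=1$, $s_i=x_i/w_i$ and $s_-=\max(-s,0)$, define
$$g(x)=\sum_{i\ge1}w_i^2\big[1-\chi(s_{i-1})\varphi(s_i)+(s_i)_-^2\big].$$
All terms are nonnegative, and they vanish at $x=(w_i)_i$. We have
$$-\partial_ig=w_i\chi(s_{i-1})\varphi'(s_i)+\frac{w_{i+1}^2}{w_i}\chi'(s_i)\varphi(s_{i+1})+2(x_i)_-,$$
a sum of three nonnegative terms. Since $(w_i)$ is decreasing, $\partial_ig$ is Lipschitz in $(x_{i-1},x_i,x_{i+1})$ uniformly in $i$. Thus $\n g$ is Lipschitz on $\ell^2$.

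Given $x$, let $k$ be the first index with $s_k<\frac12$. If there is none, put $k=\infty$ and $F_k=0$. For $i<k$, the $i$-th term of $g$ equals $\frac12w_i^2\varphi'(s_i)^2\le\frac12(\partial_ig)^2$. For $i\ge k$, it is at most $w_i^2+\frac14(\partial_ig)^2$. If $k<\infty$, then $|\partial_kg|\ge w_k(\varphi'(s_k)+2(s_k)_-)\ge w_k/2$. Hence
$$g\le\tfrac12\|\n g\|^2+F_k\le\tfrac12\|\n g\|^2+C'\|\n g\|^{1/\theta}.$$
As $1/\theta<2$, this gives the \L{}ojasiewicz inequality where $\|\n g\|\le1$. On the rest of a sublevel set it is trivial.

Finally, take $\delta_i=w_i/4$. On $Z_i$ we have $\partial_jg=0$ for $j>i$, and $|\partial_ig|\le2w_i$. Lemma \ref{front} applies for every $N$, with any fixed $\e$ such that $e^{M\e}\e^2<\frac14$. For $t\le N\e$ it gives $x(t)\in V_N$, and therefore $g(x(t))\ge F_{N+2}$.
\end{proof}

In \cite{L,KL} the dimension and the function are fixed, and the constants may depend on them. The last result shows that, even in this sense, open-loop coefficients are not superlinear in intrinsic time. Its proof follows the idea of Bode's integral \cite{Bo}.

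\begin{theorem}\label{bode}
Let $a\ge0$ be continuous on $[0,+\infty)$. For $\omega>0$, let $\xi_\omega$ solve $\ddot\xi+a\dot\xi+\omega^2\xi=0$ with $\xi(0)=1$, $\dot\xi(0)=0$, and put $E_\omega=\xi_\omega^2+\dot\xi_\omega^2/\omega^2\in(0,1]$. Then
$$\int_0^{+\infty}\log\frac1{E_\omega(t)}\,\frac{d\omega}{\omega^2}\le\pi t\qquad\text{for all }t\ge0.$$
Consequently, for almost every $\omega$ there is $c>0$ such that $e^{ct}\xi_\omega(t)$ is unbounded.
\end{theorem}

\begin{proof}
For $\omega\in\mathbb C$, solve $\dot\xi=\omega\zeta$, $\dot\zeta=-\omega\xi-a\zeta$ with initial value $(1,0)$. The solution is entire in $\omega$, and $E_\omega=|\xi|^2+|\zeta|^2$ satisfies $\dot E_\omega\le2|\operatorname{Im}\omega|E_\omega$. Thus $U(\omega)=\log E_\omega(t)-2t\operatorname{Im}\omega$ is continuous, subharmonic, and nonpositive on the closed upper half-plane.

For $\omega=is$ with $s>0$, we have $\ddot\xi+a\dot\xi=s^2\xi$, hence $\xi\ge1$. The Poisson inequality and the evenness of $U$ on $\R$ give
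$$-2st\le U(is)\le\frac{2s}\pi\int_0^{+\infty}\frac{\log E_\omega(t)}{s^2+\omega^2}\,d\omega.$$
Divide by $2s$ and let $s\downarrow0$ to obtain the inequality.

By Fatou's lemma, $\liminf_{t\to+\infty}t^{-1}\log(1/E_\omega(t))$ is finite for almost every $\omega$. On the other hand, $E_\omega$ is nonincreasing, so the mean value theorem gives $E_\omega(t)\le(1+4/\omega^2)\max_{[t-1,t]}\xi_\omega^2$. The last assertion follows.
\end{proof}

\begin{remark}
The exact constants above are uniform in the Lipschitz constant of $\n g$, and we do not claim that they are optimal when that constant is prescribed. Hessian-driven damping is not covered by Definition \ref{adm}. The functions in Theorem \ref{three} need not be convex, and we do not know whether Corollary \ref{rates}(e) holds on $\F_\mu$.
\end{remark}

\end{document}
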